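\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\head}[1]{\mathit{Att}_{#1}}
\newcommand{\trunc}[1]{\left[#1\right]_p}
\newcommand{\ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ip}{int}
\DeclareMathOperator*{\last}{last}

\title{Average-Hard Attention Transformers are in Uniform $\TC^0$:\\
A Proof by Counting}
\author{Claude}
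\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers are the standard architecture for language modelling, and
threshold circuits are a standard tool for bounding what they compute.
\citet{strobl2023} proved that transformers with average-hard attention and
logarithmic precision decide only languages in logspace-uniform $\TC^0$.
Existing proofs evaluate attention by summing and dividing, and they import
circuits for arithmetic on long integers.
This paper gives a short proof of the full theorem that imports nothing.
The attention average is only compared with candidate outputs, and each
comparison is read from sums modulo $12n+1$, where $n$ is the input length.
Every number the simulation handles has $O(\log n)$ bits, so table lookup and
counting suffice.
\end{abstract}

\section{Introduction}

A transformer \citep{vaswani2017} processes all positions of its input in
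parallel, through a fixed number of layers. This makes it natural to compare
transformers with circuits of constant depth.

\citet{mss2022} placed average-hard attention transformers in non-uniform
$\TC^0$, and \citet{ms2023a} placed log-precision softmax transformers in
logspace-uniform $\TC^0$. \citet{strobl2023} then obtained the uniform bound
for average-hard attention. Her proof assembles a head from six kinds of
subcircuit and checks that their wiring is uniform. The difficult subcircuit
is the one for summation. A float with $O(\log n)$ bits can be exponentially
large, so the exact sum of $n$ floats can have polynomially many bits, and
cancellation can make any of those bits matter. For this step the proof cites
\citet{ms2023a}, who in turn cite uniform circuits for iterated addition of
long integers.

The shortest later argument that we know is due to \citet{chiang2025}. It
treats standard transformers with exact rational arithmetic and no layer
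normalization, and it yields DLOGTIME uniformity. It imports iterated
addition, as well as the theorem of \citet{hab2002} on iterated multiplication
and division. Specialized to Strobl's floats, it could drop iterated
multiplication, but it would still form the long sum and then divide,
normalize and round it. The recent survey of \citet{ks2026} likewise describes
the proof as an assembly of subcircuits, with threshold gates computing the
average.

Our contribution is a proof of Strobl's theorem in which the long sum is never
formed. It rests on two observations.
\begin{enumerate}
\item To round the average of numbers $v_j$, it is enough to compare it with
each of the polynomially many floats $y$. Such a comparison asks only for the
sign of $\sum_j(v_j-y)$.
\item To find that sign, reveal the binary digits of the summands from the
top. Once the running total leaves a small interval around zero, the sign is
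settled. Up to and including that step, the total is small enough to be
recovered from its residue modulo one small number.
\end{enumerate}
As a result, the whole transformer is a fixed expression made of table lookups
and sums of small natural numbers. Uniformity is checked once, for all such
expressions. Table~\ref{tab:overview} compares the proofs. The theorem we
reprove allows arbitrary linear-space scoring and feed-forward functions.
Chiang's theorem is incomparable with it, and we do not reprove that theorem.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{0.36\textwidth}p{0.38\textwidth}@{}}
\toprule
Proof & Constructs & Imports\\
\midrule
\citet{strobl2023} &
a head from score, maximum, equality, selection, sum and division circuits &
lookup circuits; float summation, through iterated addition; assembly of
layers\\[2pt]
\citet{chiang2025} &
arithmetic on long rationals; a bound on their length &
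long-integer arithmetic, including iterated addition, iterated multiplication
and division\\
\midrule
This paper & lookup and counting circuits; one sign test & nothing\\
\bottomrule
\end{tabular}
\caption{Ingredients of the earlier uniform simulations of average-hard
attention (top) and of the present one (bottom).}
\label{tab:overview}
\end{table}

Our ingredients have precedents. Lookup tables for functions of $O(\log n)$
bits were applied to transformers by \citet{hao2022} and \citet{ms2023a}.
Lemma~\ref{lem:circuits} combines them with the usual translation of counting
logic into circuits \citep{bis1990}. Transformers have been expressed in
counting logics at fixed precision \citep{ccp2023,ycc2025}, where long sums do
not arise, and at logarithmic precision by way of arithmetic circuits
\citep{ms2023b}. In particular, \citet{ycc2025} already obtain a rounded
quotient from counting terms, using long division.

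Lemma~\ref{lem:sign} is a form of the known fact that majority gates can
simulate threshold gates with large weights \citep{ghr1992,gk1998}. The idea of
truncating the summands at every scale and taking residues comes from that
literature, especially \citet{hofmeister1996} and \citet{am2004}, and from the
related protocols of \citet{nisan1993} and \citet{viola2015}. Hofmeister's
construction uses many prime moduli and achieves depth two. Any constant depth
will do here, and then a single modulus suffices and no number theory is
needed.

\section{Preliminaries}

This section recalls the model of \citet{strobl2023}. The input length is
always $n$. We assume $n\ge2$, since shorter inputs can be hard-wired.

\subsection{Basic Mathematical Notation and Definitions}

We write $[n]=\{1,\dots,n\}$, and $\ind{P}\in\{0,1\}$ for the truth value of a
condition $P$. The sign of $x$ is $\sgn x\in\{-1,0,1\}$, and
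$\ip(x)=\sgn(x)\lfloor|x|\rfloor$ is $x$ rounded toward zero. For integers
$A\le B$, the notation
\[
  \last_{A\le t\le B}P_t
\]
means the largest integer $t$ between $A$ and $B$ that satisfies $P_t$, or $A$
if there is none.

\paragraph{Short values and local functions.}
A value is \emph{short} if its encoding has $O(\log n)$ bits. A function with
a fixed number of arguments is \emph{local} if, given $n$ and short arguments,
a Turing machine computes it in space $O(\log n)$ and its result is short.
Ill-formed arguments give the result $0$.

\paragraph{Precision.}
The precision $p\ge2$ is a local function of $n$ with $p=O(\log n)$. Put
$q=2^{\lfloor p/2\rfloor-1}-1$, which is polynomially bounded in $n$. The set
of \emph{floats} is
\[
  \F_p=\{m2^z : m,z\in\Z,\ |m|\le q,\ |z|\le q\}.
\]
A float is stored as a pair $(m,z)$, so it is short. Every float is a multiple
of $2^{-q}$ and has absolute value less than $2^{2q}$.

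\paragraph{Arithmetic on floats.}
The \emph{truncation} of $r\in\Q$ is $\trunc r=\sgn(r)\,m\,2^{-z}$, where
\begin{equation}\label{eq:trunc}
  z=\last_{-q\le t\le q}\bigl(|r|\le q2^{-t}\bigr),
  \qquad
  m=\last_{0\le u\le q}\bigl(u2^{-z}\le|r|\bigr).
\end{equation}
If $|r|\le q2^q$, then $m=\lfloor|r|2^z\rfloor$. Otherwise $z=-q$ and $m=q$, so
the result saturates at $\pm q2^q$. Thus \eqref{eq:trunc} is Strobl's
truncation, written without cases.\footnote{The displayed definition in
\citet{strobl2023} has $\lfloor q\cdot2^z\rfloor$ in place of
$\lfloor r\cdot2^z\rfloor$. The example that follows it shows that the latter
is meant.}

\subsection{Circuit computations}

A $\TC^0$ \emph{family} is a sequence $(C_n)$ of circuits of constant depth
and size polynomial in $n$. The gates are $\neg$ and, with unbounded fan-in,
$\land$, $\lor$ and majority. A majority gate outputs $1$ when it receives
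more ones than zeros. We use the constants $0$ and $1$ freely. The family is
\emph{uniform} if a Turing machine prints $C_n$ on input $1^n$ in space
$O(\log n)$. \emph{Uniform} $\TC^0$ is the class of languages that such
families decide.

The input of $C_n$ is a sequence $w=w_1\cdots w_n$ of items, each given by a
block of bits of the same short length. The items will be letters of a finite
alphabet or vectors of floats.

\subsection{Transformers}

A transformer has a fixed dimension $k$, a fixed number $d$ of layers, and a
fixed number $h$ of heads per layer. On input $w$ it computes sequences
$X^\ell=x^\ell_1\cdots x^\ell_n$ of vectors in $\F_p^k$ by
\begin{equation}\label{eq:layers}
  x^0_i=\enc(w_i,i),\qquad
  x^{\ell+1}_i=f_\ell\bigl(x^\ell_i,\,
     \head{\sigma_{\ell,1}}(X^\ell)_i,\dots,
     \head{\sigma_{\ell,h}}(X^\ell)_i\bigr)
  \quad(0\le\ell<d).
\end{equation}
It accepts if $\kappa(x^d_n)=1$. The positional encoding $\enc$, the
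feed-forward functions $f_\ell$ and the classifier $\kappa$ are arbitrary local
functions. This is the log-precision assumption that Strobl adopts from
\citet{ms2023a}. Value maps, residual connections and layer normalization are
all part of $f_\ell$. Reading the answer at the last position follows
\citet{ms2023b}, and nothing depends on this choice, since we simulate all of
$X^d$.

\subsection{Attention}

\begin{definition}[Average-hard attention head]\label{def:head}
A \emph{scoring function} is a local function
$\sigma\colon\F_p^k\times\F_p^k\to\F_p$. Every such map that is computable in
linear space qualifies. For $X=x_1\cdots x_n$ and $i\in[n]$, let $\M_i$ be the
nonempty set of positions $j$ that maximize $\sigma(x_i,x_j)$. Then
\[
  \head\sigma(X)_i=\trunc{\frac1{|\M_i|}\sum_{j\in\M_i}x_j},
\]
where the average is exact and each coordinate is truncated separately.
\end{definition}

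\section{Main result}

We first describe a class of expressions that translate directly into
circuits. We then show that a transformer is such an expression.

\begin{definition}[Terms]\label{def:terms}
Each \emph{variable} ranges over an integer interval whose endpoints are local
functions of $n$. A \emph{term} is a finite expression, the same for all $n$,
built by three rules.
\begin{enumerate}
\item[(T1)] A variable is a term, and so is $w_i$ if the variable $i$ ranges
over $[n]$.
\item[(T2)] If $e_1,\dots,e_s$ are terms and $f$ is local, then
$f(e_1,\dots,e_s)$ is a term.
\item[(T3)] If $e$ is a term with values in $\N$, written in binary, then its
sum $\sum_j e$ over the range of a variable $j$ is a term.
\end{enumerate}
A quantity is \emph{definable} if it is the value of a term, and a condition
$P$ is definable if $\ind P$ is. Both may depend on $w$ and on free variables.
\end{definition}

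Rule (T3) adds short natural numbers only, and it does not apply to floats.
A sum of polynomially many short natural numbers is short, so by induction
every term has short values. If $P_t$ is definable for a variable $t$ that
ranges from $A$ to $B$, then so is
\begin{equation}\label{eq:last}
  \last_{A\le t\le B}P_t
  =A+\sum_{t'=A+1}^{B}\ind{\sum_{t=A}^{B}\ind{t\ge t'\text{ and }P_t}>0}.
\end{equation}

\begin{lemma}\label{lem:circuits}
For every term there is a uniform $\TC^0$ family that, on input $w$, outputs
the values of the term under all assignments to its variables.
\end{lemma}

\begin{proof}
Choose an integer $c$ such that all values of all subterms have at most
$c\lceil\log_2n\rceil$ bits, and let $V$ be the set of bit strings of at most
this length. For each subterm $e$, each assignment $\alpha$ to the variables
and each $v\in V$, we build a gate $G(e,\alpha,v)$ that outputs $1$ exactly
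when $e$ evaluates to $v$ under $\alpha$.

For (T1), the gate is a constant or a conjunction of input bits and their
negations. For (T2), it is
\[
  \bigvee_{\substack{v_1,\dots,v_s\in V\\ f(v_1,\dots,v_s)=v}}
  G(e_1,\alpha,v_1)\land\dots\land G(e_s,\alpha,v_s).
\]
For (T3), let $e=\sum_je'$. For every value $j'$ of $j$ and every natural
number $u\in V$, put $u$ copies of $G(e',\alpha[j\mapsto j'],u)$ into a list.
The list has polynomial length $L$, and the number of ones in it is the value
of $e$. For $v\in\N$, a majority gate that reads the list, $L+1$ further ones
and $2v$ further zeros therefore tests whether $e\ge v$. We take
$G(e,\alpha,v)$ to be $(e\ge v)\land\neg(e\ge v+1)$, or $0$ if $v$ does not
encode a natural number. Finally, each output bit is the disjunction of the
gates $G(e,\alpha,v)$ of the whole term over those $v$ in which that bit
is~$1$.

There is a fixed number of subterms, and each adds constant depth. Every gate,
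including the auxiliary ones, is named by a fixed number of short indices, so
the size is polynomial. The type of a gate and the presence of a wire can be
read off from the names, using at most a comparison of indices and an
evaluation of a local function. A machine that loops over all names thus prints
the circuit in space $O(\log n)$.
\end{proof}

No further circuits are constructed. The next lemma contains all the
arithmetic that we need.

\begin{lemma}\label{lem:sign}
If $a_j$ and $b_j$ are definable floats, where $j$ ranges over $[n]$, then the
sign of $S=\sum_{j=1}^n(a_j-b_j)$ is definable.
\end{lemma}

\begin{proof}
For each integer $t\ge-q$, discard the digits below $2^t$ and put
\[
  S_t=\sum_{j=1}^n\bigl(\ip(a_j/2^t)-\ip(b_j/2^t)\bigr).
\]
Then $S_{-q}=2^qS$, and $S_t=0$ for $t\ge2q$. Since $\ip(x)$ is within $1$ of
both $x$ and $2\ip(x/2)$,
\begin{equation}\label{eq:close}
  |S_t-S/2^t|\le2n
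  \qquad\text{and}\qquad
  |S_t-2S_{t+1}|\le2n.
\end{equation}
Let $\tau=\last_{-q\le t\le2q}(|S_t|>2n)$. Then $\sgn S=\sgn S_\tau$. This
follows from the first inequality if $|S_\tau|>2n$, and from $\tau=-q$
otherwise. Moreover $|S_t|\le2n$ for all $t>\tau$, so the second inequality
gives $|S_\tau|\le6n$.

Let $R_t$ be the integer between $-6n$ and $6n$ that is congruent to $S_t$
modulo $K=12n+1$. By the bounds just shown, $R_t=S_t$ for all $t\ge\tau$. Hence
\begin{equation}\label{eq:sign}
  \tau=\last_{-q\le t\le2q}\bigl(|R_t|>2n\bigr)
  \qquad\text{and}\qquad
  \sgn S=\sgn R_\tau.
\end{equation}

It remains to define the residues. The number $\ip(a/2^t)\bmod K$ is a local
function of $t$ and the float $a=m2^z$. If $z\le t$, delete the last $t-z$ bits
of $|m|$, restore the sign and reduce modulo $K$. If $z>t$, start from $m$ and
double $z-t$ times, reducing modulo $K$ each time. So the residue in
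$\{0,\dots,K-1\}$ of the $j$th summand of $S_t$ is a local function of $a_j$,
$b_j$ and $t$. Adding these residues by (T3) and reducing once more shows that
$R_t$ is definable whenever $t$ is. By \eqref{eq:last} and \eqref{eq:sign},
first $\tau$ and then $\sgn S$ are definable.
\end{proof}

Taking $a_j$ and $b_j$ independent of $j$ shows, in particular, that the
comparison of two definable floats is definable.

\begin{theorem}[{\citealp[Theorem~1]{strobl2023}}]\label{thm:head}
Every average-hard attention head is computed by a uniform $\TC^0$ family.
\end{theorem}

\begin{proof}
We show the following statement.
\begin{equation}\label{eq:closure}
  \text{If $x_j\in\F_p^k$ is definable, then so is
  $\head\sigma(x_1\cdots x_n)_i$.}
\end{equation}
The theorem then follows from Lemma~\ref{lem:circuits} with $x_j=w_j$.

Position $j$ belongs to $\M_i$ when no position has a higher score. So its
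indicator
\[
  \chi_j=\ind{\sum_{j'=1}^n\ind{\sigma(x_i,x_{j'})>\sigma(x_i,x_j)}=0}
\]
is definable. Fix one of the $k$ coordinates. Let $v_j$ be that coordinate of
$x_j$, and let $r$ be the exact average of the $v_j$ over $\M_i$. For every
definable float $y$,
\[
  |\M_i|\,(r-y)=\sum_{j=1}^n(\chi_jv_j-\chi_jy),
\]
so $\sgn(r-y)$ is definable by Lemma~\ref{lem:sign}. Applying this to $0$, $y$
and $-y$ defines $\sgn r$ and
\[
  \sgn(|r|-y)=\max\{\sgn(r-y),\,-\sgn(r+y)\}.
\]
The two conditions in \eqref{eq:trunc} compare $|r|$ with the floats
$y=q2^{-t}$ and $y=u2^{-z}$. By \eqref{eq:last}, first $z$ and then $m$ are
definable, and hence so is $\trunc r=\sgn(r)\,m\,2^{-z}$. Collecting the $k$
coordinates into a vector is local.
\end{proof}

\begin{theorem}[{\citealp[Theorem~2]{strobl2023}}]\label{thm:main}
If a log-precision transformer with average-hard attention decides a language,
then that language belongs to uniform $\TC^0$.
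\end{theorem}

\begin{proof}
The vector $x^0_i=\enc(w_i,i)$ is definable. If $x^\ell_i$ is definable, then
so is $x^{\ell+1}_i$, by \eqref{eq:layers}, \eqref{eq:closure} and (T2). After
$d$ steps we find that the acceptance bit
\[
  \sum_{i=1}^n\ind{i=n\text{ and }\kappa(x^d_i)=1}
\]
is definable. Apply Lemma~\ref{lem:circuits}.
\end{proof}

\begin{remark}
Definition~\ref{def:head}, like Strobl's definition, truncates once. The
subcircuits in her proof truncate the sum and then truncate the quotient, which
can give a different result, for instance when the sum overflows. Our argument
covers that convention too. For $r=\sum_j\chi_jv_j$, the sign of $r-y$ is that
of $\sum_j(\chi_jv_j-\ind{j=1}y)$, so $s=\trunc r$ is definable as above. The
sign of $s/|\M_i|-y$ is that of $\sum_j(\ind{j=1}s-\chi_jy)$, so
$\trunc{s/|\M_i|}$ is definable as well.
\end{remark}

\section{Conclusions and Future Directions}

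The uniform $\TC^0$ bound for log-precision average-hard attention follows from
table lookup, counting and the two inequalities \eqref{eq:close}. The
simulation is exact over the whole range of floats, and cancellation, overflow
and underflow need no separate cases.

We have not tried to keep the polynomial size bound small. Like Strobl's proof,
ours tabulates arbitrary local functions, which is why it gives logspace
uniformity. It also relies on there being only polynomially many floats. It
would be interesting to know whether the results of \citet{chiang2025} on exact
arithmetic and polynomial precision have equally elementary proofs.

\end{document}
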